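\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{algorithm,algpseudocode}
\usepackage{booktabs,float}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\on}[1]{[\![#1]\!]}
\newcommand{\emis}{\varepsilon_{\mathrm{mis}}}
\newcommand{\UD}{\mathfrak U_{\mathcal D}}

\title{\textbf{Minimax Regret for Dynamic Treatment on Networks}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

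\begin{abstract}
A planner who has seen one adoption panel on a network must decide, period by period, which group of nodes to treat. \citet{nar2026} bound the regret of their Q-Ising method against the best policy on a compressed state, with abstraction and approximation terms that more data do not remove. We give a bound against the best full-history policy. Under the dynamic Ising model it has no such terms, and it needs neither mixing nor weak coupling. With $T$ training periods, horizon $H$ and smallest group size $n$, we show that the minimax regret is of order $H^2/\sqrt{(n\vee H)(T\vee H)}$ when the degrees, the coefficients and the number of groups are bounded. The lower bound holds on networks of $N$ nodes for $\log N\lesssim H\lesssim N/\log N$. The rate improves on general model-based offline reinforcement learning bounds by the factor $\sqrt{H/n}$ when $H\le n$, because a treatment placed at random in a large group is almost hidden by the adoption noise. For $H\le n^{1-\zeta}$ the rate is attained in polynomial time, although the network has $2^N$ states.
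\end{abstract}

\section{Introduction}
\label{sec:intro}

A planner who treats one node per period on a network has to weigh effects that arrive late and far from the treated node. Often the only evidence is one recorded panel. We ask how much welfare must be lost by learning from such a panel.

To see what governs the answer, consider a campaign that picks a community each week and gives a free sample to a random household in it. If peer effects are strong, one sample can tip the whole network, so tracing its spread gives no useful bound. Yet someone who sees only next week's adoptions can hardly tell that a sample was given. Among $n$ households, one extra adopter is hidden by fluctuations of order $\sqrt n$, and the later dynamics respond only to those adoptions. An error in the fitted model therefore moves the values of all policies by nearly the same amount. Regret depends only on what is left over.

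\citet{nar2026} introduced this problem together with a dynamic Ising model for it. They compress the network into a $2K$-dimensional state, where $K$ is the number of groups (bins), and analyze pessimistic value iteration \citep{jin2021} on that state. Their main theorem bounds regret by a statistical term plus
\begin{equation}
C\,[\Delta_{\mathrm{abs}}+H\varepsilon_{\mathrm{lin}}+HL_{\mathrm{st}}\varepsilon_\theta],
\label{eq:old}
\end{equation}
which collects the errors of abstraction, linear approximation and state estimation. The comparator is the best policy on the compressed state, and the learned policy is deployed with the true Ising parameter. The theorem also assumes that the panel splits into usable regression blocks.

Related work falls into three groups. The first studies policy learning under interference when outcomes do not propagate over time \citep{viviano2025,wang2026target}, or causal estimation in sequential models with interference \citep{paschalidis2026}. The second is model-based offline reinforcement learning (RL). \citet{uehara2022} compete with any covered policy, including in factored models, and \citet{wang2024} obtain horizon-free bounds that scale with the standard deviation of the return. These are the strongest general guarantees we know for our problem. In our units their worst-case order is $H^{3/2}/\sqrt T$, with no gain from large bins. The third group exploits actions that change transitions only slightly in total variation, for evaluation \citep{farias2022} or for offline learning \citep{liu2023}, and accepts a bias that depends on the size of the change.

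We prove three results. Theorem~\ref{thm:main} bounds the regret of a policy computed from the data alone, against every full-history policy and under any logging rule. It replaces \eqref{eq:old} by one misspecification term that is zero under the Ising model, and its statistical term shrinks with the bin size. Theorem~\ref{thm:minimax} identifies the minimax rate up to constants. Theorem~\ref{thm:plan} attains that rate in polynomial time when the bins are large compared with the horizon.

Several tools are borrowed. Maximizing the worst-case improvement over a reference policy is due to \citet{petrik2016} and \citet{bhardwaj2023}. Hiding a randomly placed signal by a second-moment calculation is standard in testing \citep{addario2010}. Using the noise of a process in place of mixing follows \citet{simchowitz2018} and \citet{bresler2018}. Our planner is a multilevel Picard scheme \citep{e2021,beck2023}. For Bellman equations, \citet{beck2023} obtain a polynomial cost whose exponent grows with the effective horizon; here the exponent stays bounded. The lower bound uses noisy majority circuits in the style of \citet{vonneumann1956}, \citet{valiant1984} and \citet{makur2020}. Our contribution is to show that the weakness of the control and the estimation error multiply, and that their product is the true rate.

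Section~\ref{sec:framework} sets up the problem, Section~\ref{sec:method} describes the method, and Section~\ref{sec:theory} states the guarantees. All proofs are in the appendices.

\section{Framework and Problem Formulation}
\label{sec:framework}

We use the framework of \citet{nar2026}.

\paragraph{Setting and Timing.}
A known undirected graph without loops has $N$ nodes, neighborhoods $\mathcal N_i$, and degrees at most $\Delta$, where $\Delta\ge1$. In period $t$ the planner sees $Z_t=(\mathbf y_{0:t-1},a_{1:t-1})$ and a node $a_t$ is treated. The adoption vector $\mathbf y_t\in\{0,1\}^N$ is then drawn, with $y_{i,t}\sim\mathrm{Bernoulli}(l_{i,t})$. The symbol $\emptyset$ stands for no treatment, and also for the policy that never treats.

\paragraph{Data.}
The training panel is one trajectory $\mathcal D=\{\mathbf y_0,(a_t,\mathbf y_t)_{t=1}^T\}$ with $T\ge2$. The logging rule may depend on the whole past.

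\paragraph{Bin-level policy class.}
The nodes are partitioned into bins $\mathcal B_1,\dots,\mathcal B_K$. Node $j$ lies in bin $m_j$, and
\[
n:=\min_k|\mathcal B_k|.
\]
Deployment starts from a fixed known state and lasts for periods $h=1,\dots,H$. In each period the planner picks a bin $b_h$, and $a_h$ is uniform on $\mathcal B_{b_h}$. Let $\Pi_Z$ contain all randomized full-history bin policies. Let $\Pi_M\subset\Pi_Z$ contain those for which the law of $b_h$ given the past depends only on $(h,\mathbf y_{h-1})$.

\paragraph{Welfare Maximization.}
Put $r(\mathbf y)=N^{-1}\sum_iy_i$ and $R=\sum_{h=1}^Hr(\mathbf y_h)$. Welfare and regret are
\[
W(\pi)=\E^\pi R,\qquad \Reg_H(\widehat\pi)=\max_{\pi\in\Pi_Z}W(\pi)-W(\widehat\pi).
\]
\citet{nar2026} take the maximum only over policies that read the Q-Ising state. That state lists the bin averages of $\mathbf y_{h-1}$ and of the untreated adoption probabilities. The restriction matters even when the parameter is known.

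\begin{proposition}[Suboptimality of Q-Ising states]
\label{prop:floor}
There are a constant $c>0$ and a dynamic Ising model on eight nodes in which every policy based on the oracle Q-Ising state has $\Reg_H\ge c(H-2)$.
\end{proposition}

Appendix~\ref{app:floor} gives the example.

\section{Methodology}
\label{sec:method}

We first fit the Ising model. We then choose a policy either pessimistically, which handles partial coverage, or by simulating the fitted model, which is computationally efficient.

\subsection{Stage 1: Dynamic Ising Inference}

For $i\in\mathcal B_k$, split the linear predictor of \citet{nar2026} into a baseline part and a treatment part:
\begin{align*}
\eta_i^0(\mathbf y;\theta)&=\beta_{0,k}+\beta_{2,k}y_i+\textstyle\sum_{j\in\mathcal N_i}\gamma_{k,m_j}y_j=\langle x_i^0(\mathbf y),\theta\rangle,\\
\eta_i^1(a;\theta)&=\beta_{1,k}\mathbf 1_{a=i}+\beta_{3,k}\mathbf 1_{a\in\mathcal N_i}=\langle x_i^1(a),\theta\rangle .
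\end{align*}
Here $\theta\in\mathbb R^d$ with $d=K(K+4)$. We call $(\beta_0,\beta_2,\gamma)$ the baseline coefficients and $(\beta_1,\beta_3)$ the treatment coefficients. Under the kernel $P_\theta(\cdot\mid\mathbf y,a)$, nodes adopt independently with probabilities $\sigma(\eta_i^0+\eta_i^1)$, where $\sigma$ is the logistic function. Welfare under this kernel is written $W_\theta$.

For $B\ge1$, let $\Theta_B$ be the convex set defined by
\[
\|\theta\|_\infty\le B,\qquad \Delta|\beta_{3,k}|\le B,\qquad
|\beta_{0,k}|+|\beta_{2,k}|+\sum_{j\in\mathcal N_i}|\gamma_{k,m_j}|\le B
\quad(k\in[K],\ i\in\mathcal B_k).
\]
The constant $B$ is arbitrary, so strong coupling and slow mixing are allowed.

Let $\widehat\theta\in\Theta_B$ have log-likelihood within $1$ of the maximum over $\Theta_B$. Finding it is a convex problem. With $x_{i,t}=x_i^0(\mathbf y_{t-1})+x_i^1(a_t)$, set
\[
\Gamma=\sum_{t=1}^T\sum_{i=1}^Nx_{i,t}x_{i,t}^\top,\qquad \Lambda=I_d+\Gamma,\qquad
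\mathcal C=\{\theta\in\Theta_B:\|\theta-\widehat\theta\|_\Lambda\le\beta\}.
\]

\subsection{Stage 2: Pessimism Relative to the Untreated Network}

The \emph{gain} of a policy is $G_\theta(\pi)=W_\theta(\pi)-W_\theta(\emptyset)$. When bins are large, the gain is estimated more accurately than the welfare, so we apply pessimism to the gain:
\begin{equation}
\widehat\pi\in\arg\max_{\pi\in\Pi_M}\min_{\theta\in\mathcal C}F_\theta(\pi),\qquad
F_\theta=\begin{cases}G_\theta,&H+\Delta\le n,\\ W_\theta,&H+\Delta>n.\end{cases}
\label{eq:pess}
\end{equation}
The extrema are attained by compactness and continuity.

\subsection{Stage 3: Planning by Simulation}

We do not claim that \eqref{eq:pess} can be solved quickly. Under overlap it is enough to plan in the single model $\widehat\theta$, and Algorithm~\ref{alg:plan} does so using untreated paths only. Treatments enter through the likelihood ratios
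\[
L_a^\theta(\mathbf y,\mathbf y')=\frac{P_\theta(\mathbf y'\mid\mathbf y,a)}{P_\theta(\mathbf y'\mid\mathbf y,\emptyset)},\qquad
L_{[b]}^\theta=\frac1{|\mathcal B_b|}\sum_{a\in\mathcal B_b}L_a^\theta .
\]
Each $L_a^\theta$ is a product of at most $\Delta+1$ nontrivial factors.

\begin{algorithm}[ht]
\caption{Advantage estimate $\widehat A_h^{\,m}(\mathbf y,\cdot)\in\mathbb R^K$}
\label{alg:plan}
\begin{algorithmic}[1]
\Require Model $\theta$, stage $h$, state $\mathbf y$, depth $m\ge0$, integer $Q$
\State Set $\widehat A\leftarrow0\in\mathbb R^K$
\For{$l=0,\dots,m-1$ and $j=1,\dots,Q^{m-l}$}
\State Draw an untreated path $\mathbf y_h,\dots,\mathbf y_H$ from $\mathbf y_{h-1}=\mathbf y$
\State If $l=0$, set $Y\leftarrow\sum_{s\ge h}r(\mathbf y_s)$
\State If $l\ge1$, make independent recursive calls and set
\Statex \qquad\qquad $Y\leftarrow\sum_{s>h}\bigl[\max_b\widehat A_s^{\,l}(\mathbf y_{s-1},b)-\max_b\widehat A_s^{\,l-1}(\mathbf y_{s-1},b)\bigr]$
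\State For each $b$, add $Q^{-(m-l)}\bigl(L^\theta_{[b]}(\mathbf y,\mathbf y_h)-1\bigr)Y$ to $\widehat A(b)$
\EndFor
\State \Return $\widehat A$
\end{algorithmic}
\end{algorithm}

The \emph{simulation policy} picks $b_h\in\arg\max_b\widehat A_h^{\,m}(\mathbf y_{h-1},b)$, with fresh randomness in each period. It belongs to $\Pi_M$.

\section{Theory}
\label{sec:theory}

We use two conditions, stated formally in Appendix~\ref{app:assumptions}. Assumption~\ref{ass:model} says that nodes adopt independently given the past and the treated node, with a probability vector within Euclidean distance $\emis$ of an Ising model $\theta_0\in\Theta_B$. Assumption~\ref{ass:overlap} is needed only for explicit rates. It says that the model is exact, that $Kn\ge2(\Delta+1)$, and that the logging probabilities are within a factor $1/\nu$ of those of the random-bin rule.

The uncertainty of a policy $\pi$ is
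\[
\UD(\pi)=\lambda_{\max}\bigl(\Lambda^{-1}\Sigma(\pi)\bigr)^{1/2},
\]
where
\[
\Sigma(\pi)=\E_{\theta_0}^\pi\sum_{h=1}^H\sum_{i=1}^N
\bigl[x_i^0(\mathbf y_{h-1})x_i^0(\mathbf y_{h-1})^\top+x_i^1(a_h)x_i^1(a_h)^\top\bigr].
\]
It measures how well the panel covers the node-level features that $\pi$ visits.

\begin{theorem}
\label{thm:main}
Suppose Assumption~\ref{ass:model} holds, let $\delta\in(0,1)$, and choose
\[
\beta=C_\beta\Bigl[\sqrt{d\log(2NT\Delta)+\log(1/\delta)}+\sqrt T\,\emis\Bigr].
\]
With probability at least $1-\delta$, the policy \eqref{eq:pess} satisfies, for all $\pi\in\Pi_Z$ at once,
\[
W(\pi)-W(\widehat\pi)\le
CH\min\Bigl\{1,\sqrt{\tfrac{H+\Delta}{n}}\Bigr\}\,\beta\,\UD(\pi)+CH^{3/2}\emis .
\]
The constants $C_\beta$ and $C$ depend only on $B$.
\end{theorem}

The first term is a product of the strength of the control and the estimation error $\beta\,\UD(\pi)$. Only the comparator has to be covered, and the historical within-bin selector matters only through $\Lambda$. The second term vanishes under the Ising model. Nothing then remains of \eqref{eq:old}, and the comparator may be the full-history optimum.

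Under Assumption~\ref{ass:overlap}, Lemma~\ref{lem:design} gives $\E\sup_\pi\UD(\pi)^2\lesssim H/T$. Theorem~\ref{thm:main} then yields, up to a logarithm, the rate
\[
\mathfrak r(n,T,H):=H\min\Bigl\{1,\sqrt{\tfrac Hn}\Bigr\}\min\Bigl\{1,\sqrt{\tfrac HT}\Bigr\}
=\frac{H^2}{\sqrt{(n\vee H)(T\vee H)}} .
\]
The next result removes the logarithm and shows that the rate is optimal. Let $\varsigma\le H/2$ be the standard deviation of $R$ in the untreated network under $\theta_0$.

\begin{theorem}
\label{thm:minimax}
\textup{(a)} Suppose Assumptions~\ref{ass:model} and~\ref{ass:overlap} hold. Let $\widetilde\pi\in\Pi_M$ satisfy $W_{\widehat\theta}(\widetilde\pi)\ge\max_{\pi\in\Pi_M}W_{\widehat\theta}(\pi)-\varepsilon$. Then
\[
\E\Reg_H(\widetilde\pi)\le C\,\mathfrak r(n,T,H)+\varepsilon,
\]
where $C$ depends only on $(B,\Delta,K,\nu)$. If $H\le n$, the same holds with $\mathfrak r$ replaced by $(\varsigma/H)\,\mathfrak r$.

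\textup{(b)} There are absolute constants $\Delta_0,B_0,K_0,C_0$ with the following property. Suppose
\[
K\ge K_0,\qquad N\ge C_0(Kn+H\log H),\qquad H\ge C_0\log N .
\]
Then there are a graph on $N$ nodes with degrees at most $\Delta_0$, a partition into $K$ bins with smallest size $n$, and two Ising models $\theta_\pm\in\Theta_{B_0}$ such that
\[
\max_{\theta\in\{\theta_+,\theta_-\}}\E_\theta\Reg_H(\widehat\pi)\ge\mathfrak r(n,T,H)/C_0
\]
for all fixed initial states, every logging rule, and every rule that maps $\mathcal D$ to a policy $\widehat\pi\in\Pi_Z$.
\end{theorem}

For $H\le n\wedge T$ the minimax rate is thus $H^2/\sqrt{nT}$. Under good coverage, the statistical term of \citet{nar2026} is of order $H^2/\sqrt{n_{\mathrm{eff}}}$, with an effective sample size $n_{\mathrm{eff}}\le T$. Our rate is smaller by a factor of at least $\sqrt{n\vee H}$. Table~\ref{tab:comparison} in Appendix~\ref{app:tables} summarizes the comparison.

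The factor $\varsigma/H$ makes part (a) adapt to networks that fluctuate little. For example, untreated outcomes at graph distance more than $2H$ are independent, so $\varsigma\le H(\Delta+1)^H/\sqrt N$. This also shows that part (b) needs a horizon of order at least $\log N$.

\begin{theorem}
\label{thm:plan}
Fix $\zeta\in(0,1)$. There is $n_0=n_0(B,\zeta)$ such that the following holds if $n\ge n_0\vee K$ and $H\le n^{1-\zeta}$. For every $\theta\in\Theta_B$ and $\varepsilon\in(0,1]$, the simulation policy with the parameters in \eqref{eq:planpar} is $\varepsilon$-optimal for $W_\theta$. Each decision uses
\[
O\bigl(N\Delta\,n^7(4H^2/\varepsilon)^{24/\zeta}\bigr)
\]
arithmetic operations, evaluations of $\sigma$, and random draws.
\end{theorem}

Taking $\theta=\widehat\theta$ and $\varepsilon=(nT)^{-1/2}\le\mathfrak r$ gives the minimax rate in time polynomial in $N$ and $T$, at any fixed coupling strength.

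\begin{remark}[Scope]
Our assumptions and those of \citet{nar2026} are not nested. We drop their conditions on blocks, abstraction, linear Bellman approximation and first-stage stability. We require bounded coefficients, and we charge departures from the Ising model through $\emis$, which sums over all nodes. For dynamics far from that model but well described by the compressed state, their bound can be the smaller one.
\end{remark}

\section{Conclusion}

Under the dynamic Ising model, one panel suffices to compete with the best full-history bin policy, with no error floor and no mixing condition. Randomizing within a bin reduces the regret by the factor $\min\{1,\sqrt{H/n}\}$, this factor is optimal, and the same mechanism makes planning tractable.

Some questions remain. We have not optimized the dependence on $B$, $\Delta$ and $K$, and both the constants in the lower bound and the exponent of the planner are large. We also do not know whether polynomial-time planning is possible when $H$ is comparable to $n$.

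\begin{thebibliography}{99}
\small
\bibitem[Abbasi-Yadkori et~al.(2011)]{abbasi2011}
Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari. Improved algorithms for linear stochastic bandits. \emph{NeurIPS}, 2011.
\bibitem[Addario-Berry et~al.(2010)]{addario2010}
L.~Addario-Berry, N.~Broutin, L.~Devroye, and G.~Lugosi. On combinatorial testing problems. \emph{Annals of Statistics}, 38, 2010.
\bibitem[Beck et~al.(2023)]{beck2023}
C.~Beck, A.~Jentzen, K.~Kleinberg, and T.~Kruse. Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems. arXiv:2303.03390, 2023.
\bibitem[Bhardwaj et~al.(2023)]{bhardwaj2023}
M.~Bhardwaj, T.~Xie, B.~Boots, N.~Jiang, and C.-A. Cheng. Adversarial model for offline reinforcement learning. arXiv:2302.11048, 2023.
\bibitem[Boucheron et~al.(2013)]{boucheron2013}
S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
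\bibitem[Bresler et~al.(2018)]{bresler2018}
G.~Bresler, D.~Gamarnik, and D.~Shah. Learning graphical models from the Glauber dynamics. \emph{IEEE Transactions on Information Theory}, 64, 2018.
\bibitem[Derman and Strauch(1966)]{derman1966}
C.~Derman and R.~Strauch. A note on memoryless rules for controlling sequential control processes. \emph{Annals of Mathematical Statistics}, 37, 1966.
\bibitem[E et~al.(2021)]{e2021}
W.~E, M.~Hutzenthaler, A.~Jentzen, and T.~Kruse. Multilevel Picard iterations for solving smooth semilinear parabolic heat equations. \emph{Partial Differential Equations and Applications}, 2, 2021.
\bibitem[Farias et~al.(2022)]{farias2022}
V.~Farias, A.~Li, T.~Peng, and A.~Zheng. Markovian interference in experiments. arXiv:2206.02371, 2022.
\bibitem[Jin et~al.(2021)]{jin2021}
Y.~Jin, Z.~Yang, and Z.~Wang. Is pessimism provably efficient for offline RL? \emph{ICML}, 2021.
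\bibitem[Liu et~al.(2023)]{liu2023}
V.~Liu, J.~Wright, and M.~White. Exploiting action impact regularity and exogenous state variables for offline reinforcement learning. \emph{Journal of Artificial Intelligence Research}, 2023. arXiv:2111.08066.
\bibitem[Makur et~al.(2020)]{makur2020}
A.~Makur, E.~Mossel, and Y.~Polyanskiy. Broadcasting on random directed acyclic graphs. \emph{IEEE Transactions on Information Theory}, 66, 2020.
\bibitem[Nar et~al.(2026)]{nar2026}
B.~Nar, J.~Li, V.~Ro\v{c}kov\'a, and P.~Toulis. Dynamic treatment on networks. arXiv:2605.06564, 2026.
\bibitem[Paschalidis et~al.(2026)]{paschalidis2026}
P.~Paschalidis, C.~Daskalakis, and D.~Shah. Causal inference for sequential settings under interference and latent confounding. arXiv:2607.14940, 2026.
\bibitem[Petrik et~al.(2016)]{petrik2016}
M.~Petrik, Y.~Chow, and M.~Ghavamzadeh. Safe policy improvement by minimizing robust baseline regret. arXiv:1607.03842, 2016.
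\bibitem[Simchowitz et~al.(2018)]{simchowitz2018}
M.~Simchowitz, H.~Mania, S.~Tu, M.~Jordan, and B.~Recht. Learning without mixing: towards a sharp analysis of linear system identification. \emph{COLT}, 2018.
\bibitem[Uehara and Sun(2022)]{uehara2022}
M.~Uehara and W.~Sun. Pessimistic model-based offline reinforcement learning under partial coverage. \emph{ICLR}, 2022. arXiv:2107.06226.
\bibitem[Valiant(1984)]{valiant1984}
L.~Valiant. Short monotone formulae for the majority function. \emph{Journal of Algorithms}, 5, 1984.
\bibitem[Viviano(2025)]{viviano2025}
D.~Viviano. Policy targeting under network interference. \emph{Review of Economic Studies}, 2025. arXiv:1906.10258.
\bibitem[von Neumann(1956)]{vonneumann1956}
J.~von Neumann. Probabilistic logics and the synthesis of reliable organisms from unreliable components. In \emph{Automata Studies}, 1956.
\bibitem[Wang et~al.(2024)]{wang2024}
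Z.~Wang, D.~Zhou, J.~Lui, and W.~Sun. Model-based RL as a minimalist approach to horizon-free and second-order bounds. arXiv:2408.08994, 2024.
\bibitem[Wang et~al.(2026)]{wang2026target}
X.~Wang, H.~Bastani, O.~Bastani, and Z.~Ren. Learning to target with network interference. arXiv:2605.27794, 2026.
\end{thebibliography}

\appendix

\section{Tables}
\label{app:tables}

\begin{table}[H]
\centering
\small
\caption{Worst-case guarantees under the exact Ising model with good coverage and $H\le n\wedge T$. Dimensions and logarithms are omitted. The second row translates an episodic bound with $T/H$ episodes.}
\label{tab:comparison}
\begin{tabular}{lccc}
\toprule
\textbf{Method}&\textbf{Comparator}&\textbf{Statistical term}&\textbf{Error floor}\\
\midrule
\citet{nar2026}&Q-Ising policies&$H^2/\sqrt{n_{\mathrm{eff}}}$&$\Delta_{\mathrm{abs}}+H\varepsilon_{\mathrm{lin}}$\\
\citet{wang2024}&all policies&$H^{3/2}/\sqrt T$&none\\
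This paper&all policies&$H^2/\sqrt{nT}$ (minimax)&none\\
\bottomrule
\end{tabular}
\end{table}

\section{Proof of Proposition~\ref{prop:floor}}
\label{app:floor}

\begin{proof}
Take two paths $u_\pm-v_\pm-z_\pm-c_\pm$. The bins are $U=\{u_+,u_-\}$, $V=\{v_+,v_-\}$, $Z=\{z_+,z_-\}$, $C_+=\{c_+\}$ and $C_-=\{c_-\}$. Set
\[
\gamma_{V,U}=\gamma_{Z,V}=\gamma_{Z,C_\pm}=\beta_{1,C_\pm}=1,\qquad\beta_{0,Z}=-2,
\]
and let all other coefficients be zero.

The action in period $h$ affects only $c_\pm$ in period $h$ and $z_\pm$ in period $h+1$. Welfare is therefore a constant plus one term for each action. Treating $U$, $V$ or $Z$ contributes zero. Treating $c_\pm$ in a period $h<H$ contributes
\[
\tfrac18\bigl(\sigma(1)-\tfrac12\bigr)\bigl[1+d_0+(d_1-d_0)\,\sigma(y_{u_\pm,h-1})\bigr],
\]
where $d_0=\sigma(-1)-\sigma(-2)<d_1=\sigma(0)-\sigma(-1)$. When $y_{u_+,h-1}\ne y_{u_-,h-1}$, treating the side of the adopter beats every other action by a fixed positive amount.

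For $h\ge2$, these two outcomes are fair coins independent of the rest of the history. Swapping them leaves the oracle Q-Ising state unchanged. So in each period $2\le h\le H-1$, a policy based on that state loses at least the fixed amount with probability at least $1/4$.
\end{proof}

\section{Regret Analysis}

\subsection{Notation Setup}

Constants $C,c>0$ may change from line to line. They depend only on $B$, except in Lemmas~\ref{lem:fluct} and~\ref{lem:design} and the proof of Theorem~\ref{thm:minimax}(a), where they may also depend on $(\Delta,K,\nu)$. On $\Theta_B$ every linear predictor lies in $[-2B,2B]$. Each outcome therefore has conditional variance at least $\kappa:=\sigma'(2B)$ under $P_\theta$.

\paragraph{Parameter differences.}
For $u\in\mathbb R^d$, usually $u=\theta'-\theta$, define vectors in $\mathbb R^N$ by $f_i(\mathbf y)=\langle x_i^0(\mathbf y),u\rangle$ and $g_i(a)=\langle x_i^1(a),u\rangle$. Put
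\[
|u|_*^2=\max_{\mathbf y}\|f(\mathbf y)\|_2^2+\max_b\frac1{|\mathcal B_b|}\sum_{a\in\mathcal B_b}\|g(a)\|_2^2 .
\]

\paragraph{Path laws.}
A policy $\pi\in\Pi_M$ draws $a_h$ from a probability vector $p_h(\cdot\mid\mathbf y_{h-1})$ with entries at most $1/n$. The law of the outcomes $\mathbf y_{1:H}$, with the actions summed out, is
\begin{equation}
P_\theta^\pi=P_\theta^\emptyset\prod_{h=1}^HL^\theta_{(h)},\qquad
L^\theta_{(h)}=\sum_ap_h(a\mid\mathbf y_{h-1})\,L_a^\theta(\mathbf y_{h-1},\mathbf y_h).
\label{eq:path}
\end{equation}

\paragraph{Markov reduction.}
Given $\pi\in\Pi_Z$ and $\theta$, let $\pi'\in\Pi_M$ draw $b_h$ from its conditional law given $\mathbf y_{h-1}$ under $(\pi,\theta)$. By induction on $h$, the triple $(\mathbf y_{h-1},a_h,\mathbf y_h)$ has the same law under both policies \citep{derman1966}. Hence $W_\theta(\pi')=W_\theta(\pi)$, and $\Sigma(\pi')=\Sigma(\pi)$ when $\theta=\theta_0$.

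\paragraph{Standard inequalities.}
For $\psi:\{0,1\}^N\to\mathbb R$, let $\osc_i\psi$ be the largest change caused by flipping coordinate $i$, and let $\on\psi^2=\sum_i(\osc_i\psi)^2$. Under any product law, the bounded-differences inequalities \citep{boucheron2013} give
\begin{equation}
\Var\psi\le\on\psi^2/4,\qquad \E e^{t(\psi-\E\psi)}\le e^{t^2\on\psi^2/8}.
\label{eq:bd}
\end{equation}
We also use Pinsker's inequality and $\sum(\sqrt P-\sqrt{P'})^2\le\KL(P\|P')\le\chi^2(P\|P')$. Two Bernoulli laws whose logits differ by $x$ have $\KL\le x^2/8$.

\subsection{Regularity Assumptions}
\label{app:assumptions}

\begin{assumption}[Approximate Ising dynamics]
\label{ass:model}
In training and in deployment, given the whole past and $a_t$, the outcomes $y_{i,t}$ are independent $\mathrm{Bernoulli}(l_{i,t})$, where $l_{i,t}$ is a function of $(Z_t,a_t)$. For some $\theta_0\in\Theta_B$ and all $(Z_t,a_t)$,
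\[
\sum_{i=1}^N\bigl(l_{i,t}-\sigma(\langle x_{i,t},\theta_0\rangle)\bigr)^2\le\emis^2 .
\]
\end{assumption}

\begin{assumption}[Exact model and overlap]
\label{ass:overlap}
We have $\emis=0$ and $Kn\ge2(\Delta+1)$. With $q(a)=1/(K|\mathcal B_{m_a}|)$, there is $\nu\in(0,1]$ such that $\nu q(a)\le\mathbb P(a_t=a\mid Z_t)\le q(a)/\nu$ for all nodes $a$ and training periods $t$.
\end{assumption}

The random-bin logging rule used in the experiments of \citet{nar2026} has $\nu=1$.

\subsection{Auxiliary Lemmas}

\begin{lemma}[One randomized treatment]
\label{lem:step}
Fix $\mathbf y$, parameters $\theta,\theta'\in\Theta_B$, and a probability vector $p$ with entries at most $1/n$. Write $L=\sum_ap(a)L_a^\theta(\mathbf y,\cdot)$, and define $L'$ likewise from $\theta'$. Let $\E_0$ be expectation under $P_\theta(\cdot\mid\mathbf y,\emptyset)$.
\begin{enumerate}
\item[(i)] We have $e^{-2B}\le L\le e^{2B}$, $\E_0L=1$, and
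\[
\on L^2+\on{\log L}^2+|\E_0\log L|+|\E_0L^{-1}-1|\le C/n .
\]
\item[(ii)] If $\theta$ and $\theta'$ share their treatment coefficients, then $|\log(L'/L)|\le C\|f(\mathbf y)\|_2/\sqrt n$.
\item[(iii)] If they share their baseline coefficients, and $\bar g^2=\sum_ap(a)\|g(a)\|_2^2$, then
\[
\on{L'-L}+\on{\log(L'/L)}\le C\bar g\sqrt{\Delta/n},\qquad
|\E_0\log(L'/L)|\le C\bar g\sqrt\Delta/n .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\tau_i(a)=B\mathbf 1_{a=i}+(B/\Delta)\mathbf 1_{a\in\mathcal N_i}$, so that $|\eta_i^1(a)|\le\tau_i(a)$. The sum of $\tau_i(a)$ over either $i$ or $a$ is at most $2B$. Hence $\bar\tau_i=\sum_ap(a)\tau_i(a)$ satisfies
\begin{equation}
\bar\tau_i\le2B/n,\qquad\textstyle\sum_i\bar\tau_i^2\le4B^2/n .
\label{eq:tau}
\end{equation}
With $\Psi(x)=\log(1+e^x)$,
\begin{equation}
\log L_a^\theta=\sum_i\bigl[\eta_i^1y_i'-\Psi(\eta_i^0+\eta_i^1)+\Psi(\eta_i^0)\bigr].
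\label{eq:logL}
\end{equation}

(i) The $i$th summand is at most $\tau_i(a)$ in absolute value, and flipping $y_i'$ changes it by at most $\tau_i(a)$. This gives the range of $L$ and $\osc_iL\le e^{2B}\bar\tau_i$. So $\on L^2\le C/n$ by \eqref{eq:tau}. Also $\E_0L=1$, since $L$ is a likelihood ratio. On $[e^{-2B},e^{2B}]$ the logarithm is Lipschitz, and both $|\log x-(x-1)|$ and $|x^{-1}-1+(x-1)|$ are at most $C(x-1)^2$. The other bounds now follow from \eqref{eq:bd}.

(ii) The derivative of the $i$th summand of \eqref{eq:logL} in $\eta_i^0$ is at most $\tau_i(a)/4$ in absolute value. Thus $|L'-L|\le C\sum_i\bar\tau_i|f_i(\mathbf y)|$. Apply Cauchy--Schwarz, \eqref{eq:tau} and the range in (i).

(iii) Along $\theta_s=\theta+s(\theta'-\theta)$,
\[
\partial_sL_a^{\theta_s}=L_a^{\theta_s}\sum_jg_j(a)\bigl(y_j'-\sigma(\eta_j^0+\eta_j^1(a;\theta_s))\bigr).
\]
This is bounded by $C\|g(a)\|_1$, and its $i$th oscillation is at most $C(\tau_i(a)\|g(a)\|_1+|g_i(a)|)$. The array $g_i(a)$ has at most $\Delta+1$ nonzero entries in each row and column. Cauchy--Schwarz gives
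\begin{align*}
\sum_i\Bigl(\sum_ap(a)\tau_i(a)\|g(a)\|_1\Bigr)^2&\le\sum_i\bar\tau_i\sum_ap(a)\tau_i(a)\|g(a)\|_1^2\le\frac{4B^2(\Delta+1)}n\,\bar g^2,\\
\sum_i\Bigl(\sum_ap(a)|g_i(a)|\Bigr)^2&\le\frac{\Delta+1}n\,\bar g^2 .
\end{align*}
Integrating in $s$, we get $\on{L'-L}\le C\bar g\sqrt{\Delta/n}$ and $\|L'-L\|_\infty\le C\bar g\sqrt\Delta$.

Next write $\log(L'/L)=(L'-L)\psi$ with $\psi=\int_0^1(L+s(L'-L))^{-1}ds$. By (i), $\|\psi\|_\infty\le C$ and $\on\psi\le C/\sqrt n$. The inequality
\[
\on{(L'-L)\psi}\le\|\psi\|_\infty\on{L'-L}+\|L'-L\|_\infty\on\psi
\]
gives the bound on $\on{\log(L'/L)}$. Finally, the two models have the same untreated kernel, so $\E_0(L'-L)=0$. Therefore $|\E_0\log(L'/L)|=|\operatorname{Cov}_0(L'-L,\psi)|\le\on{L'-L}\on\psi$.
\end{proof}

\begin{lemma}[Control strength times model error]
\label{lem:gain}
For $\theta,\theta'\in\Theta_B$ and $\pi\in\Pi_M$, let
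\[
\mathcal E^2=\E_\theta^\pi\sum_{h=1}^H\bigl(\|f(\mathbf y_{h-1})\|_2^2+\|g(a_h)\|_2^2\bigr).
\]
Then $|W_\theta(\pi)-W_{\theta'}(\pi)|\le H\mathcal E$. If $H\le n$, then also
\[
|G_\theta(\pi)-G_{\theta'}(\pi)|\le CH\sqrt{(H+\Delta)/n}\;\mathcal E .
\]
\end{lemma}

\begin{proof}
Write $P=P_\theta^\pi$ and $P'=P_{\theta'}^\pi$. The chain rule and convexity of $\KL$ give
\[
\KL(P\|P')\le\tfrac18\,\E_\theta^\pi\sum_h\|f(\mathbf y_{h-1})+g(a_h)\|_2^2\le\mathcal E^2/4 .
\]
Since $0\le R\le H$, Pinsker's inequality proves the first claim.

Now let $H\le n$. Put $\ell=P_\theta^\emptyset/P$ and $\ell'=P_{\theta'}^\emptyset/P'$. We have $\E_P\ell=1$. Conditioning period by period in \eqref{eq:path} and using Lemma~\ref{lem:step}(i),
\[
\E_P\ell^2=\E_\theta^\emptyset\prod_h(L^\theta_{(h)})^{-1}\le(1+C/n)^H .
\]
The same holds for $(\ell',P')$, so
\begin{equation}
\E_P(1-\ell)^2+\E_{P'}(1-\ell')^2\le CH/n .
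\label{eq:ell}
\end{equation}
The difference of the gains is the sum over paths of $R$ times
\[
P(1-\ell)-P'(1-\ell')=(P-P')_+(1-\ell)-(P'-P)_+(1-\ell')+(P\wedge P')(\ell'-\ell).
\]
We bound the total absolute mass of each term.

For the first, use $(P-P')_+\le2\sqrt P\,|\sqrt P-\sqrt{P'}|$. Cauchy--Schwarz and \eqref{eq:ell} give
\[
\sum(P-P')_+|1-\ell|\le2\sqrt{\KL(P\|P')\,\E_P(1-\ell)^2}\le C\sqrt{H/n}\;\mathcal E .
\]
The second term has the same bound, because $\sum(\sqrt P-\sqrt{P'})^2$ is symmetric.

For the third, let $D=\log(\ell/\ell')$. Then $|\ell-\ell'|\le(\ell+\ell')(1\wedge|D|)$, so
\[
\sum(P\wedge P')|\ell-\ell'|\le\bigl(\|\ell\|_{L^2(P)}+\|\ell'\|_{L^2(P')}\bigr)\,\bigl\|1\wedge|D|\bigr\|_{L^2(P)}
\le C\bigl\|1\wedge|D|\bigr\|_{L^2(P)} .
\]
Let $\theta''\in\Theta_B$ have the baseline coefficients of $\theta$ and the treatment coefficients of $\theta'$. Split $D=D_1+D_2$, where
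\begin{equation}
D_1=\sum_h\log\frac{L_{(h)}^{\theta''}}{L_{(h)}^\theta},\qquad
D_2=\sum_h\log\frac{L_{(h)}^{\theta'}}{L_{(h)}^{\theta''}} .
\label{eq:D}
\end{equation}
Lemma~\ref{lem:step}(ii) and Cauchy--Schwarz over $h$ give $\E_PD_2^2\le C(H/n)\mathcal E^2$.

The models $\theta$ and $\theta''$ have the same untreated law, so $D_1=\log(P''/P)$ with $P''=P_{\theta''}^\pi$. The inequality $1\wedge|x|\le3|1-e^{x/2}|$ yields $\E_P(1\wedge|D_1|)^2\le9\KL(P\|P'')$. In each period the $\chi^2$ divergence between the two kernels is $\E_0[(L-L'')^2/L'']$. By \eqref{eq:bd} and Lemma~\ref{lem:step}(iii), this is at most $C\Delta\bar g^2/n$. The chain rule gives $\KL(P\|P'')\le C(\Delta/n)\mathcal E^2$. Adding the bounds proves the lemma.
\end{proof}

\begin{lemma}[Bound by the untreated fluctuation]
\label{lem:fluct}
Let $H\le n$ and $\pi\in\Pi_M$. Then $|G_{\theta_0}(\pi)|\le C\varsigma\sqrt{H/n}$. If $\theta'\in\Theta_B$ and $z:=\sqrt H\,|\theta'-\theta_0|_*\le1$, then
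\[
|G_{\theta'}(\pi)-G_{\theta_0}(\pi)|\le C\varsigma\sqrt{H/n}\;z .
\]
\end{lemma}

\begin{proof}
All expectations and norms are under $P_{\theta_0}^\emptyset$. Consider a sum $U=\sum_h\psi_h(\mathbf y_{h-1},\mathbf y_h)$. Suppose each term has conditional mean at most $m$ in absolute value and $\on{\psi_h(\mathbf y,\cdot)}\le v$. Call $s=Hm+\sqrt Hv$ its \emph{scale}. Iterating \eqref{eq:bd} gives $\E e^{tU}\le e^{|t|s+t^2s^2}$. Taking $t=\pm1/s$ shows $\|U\|_8\le Cs$. Taking $t=\pm16$ shows $\|e^{|U|}\|_{16}\le C$ whenever $s\le C$.

Put $U_1=\sum_h\log L_{(h)}^{\theta_0}$ and $U_2=\log(P_{\theta'}^\emptyset/P_{\theta_0}^\emptyset)$. Define $D=D_1+D_2$ by \eqref{eq:D} with $\theta=\theta_0$. Always $\|f(\mathbf y)\|_2\le z/\sqrt H$ and $\bar g\le z/\sqrt H$, so we have the following bounds.
\begin{itemize}
\item $U_1$ has scale at most $C\sqrt{H/n}$, by Lemma~\ref{lem:step}(i).
\item $U_2$ has scale at most $2z$, with $v=z/\sqrt H$ and $m=z^2/(8H)$.
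\item $D_1$ has scale at most $Cz/\sqrt n$, by Lemma~\ref{lem:step}(iii).
\item $|D_2|\le Cz\sqrt{H/n}$, by Lemma~\ref{lem:step}(ii).
\end{itemize}
With $\bar R=R-\E R$, we have $G_{\theta_0}(\pi)=\E[\bar R(e^{U_1}-1)]$ and
\[
G_{\theta'}(\pi)-G_{\theta_0}(\pi)=\E\Bigl[\bar R\bigl\{(e^{U_1}-1)(e^{U_2}-1)+e^{U_1+U_2}(e^D-1)\bigr\}\Bigr].
\]
The expression in braces is at most $(|U_1U_2|+|D|)\,e^{|U_1|+|U_2|+|D|}$ in absolute value. By H\"older's inequality its $L^2$ norm is at most $Cz\sqrt{H/n}$. In the same way $\|e^{U_1}-1\|_2\le C\sqrt{H/n}$. Both claims follow from Cauchy--Schwarz, since $\|\bar R\|_2=\varsigma$.
\end{proof}

\begin{lemma}[Confidence set]
\label{lem:conf}
Under Assumption~\ref{ass:model}, with $\beta$ as in Theorem~\ref{thm:main} and $C_\beta$ large enough, $\mathbb P(\theta_0\in\mathcal C)\ge1-\delta$.
\end{lemma}

\begin{proof}
Let $u=\widehat\theta-\theta_0$ and $S=\sum_{t,i}(y_{i,t}-\sigma(\langle x_{i,t},\theta_0\rangle))x_{i,t}$. On $\Theta_B$ the Hessian of the negative log-likelihood is at least $\kappa\Gamma$. The definition of $\widehat\theta$ therefore gives
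\begin{equation}
\tfrac\kappa2\,u^\top\Gamma u\le\langle S,u\rangle+1 .
\label{eq:basic}
\end{equation}
Put $S'=\sum_{t,i}(y_{i,t}-l_{i,t})x_{i,t}$. By Cauchy--Schwarz, $\langle S-S',u\rangle\le\sqrt T\,\emis\|u\|_\Lambda$. Also $\|u\|_2^2\le2B\sqrt d\,\|u\|_\Lambda$. Substituting in \eqref{eq:basic} and solving the quadratic inequality,
\[
\|u\|_\Lambda\le C\bigl(\|S'\|_{\Lambda^{-1}}+\sqrt T\,\emis+\sqrt d\bigr).
\]
Order the pairs $(t,i)$ lexicographically. Then $x_{i,t}$ is predictable, and $y_{i,t}-l_{i,t}$ is conditionally centered and $\frac12$-sub-Gaussian. For such sequences, Theorem~1 of \citet{abbasi2011} states that
\[
\|S'\|_{\Lambda^{-1}}^2\le\tfrac12\log\bigl(\det(\Lambda)^{1/2}/\delta\bigr)
\]
with probability at least $1-\delta$. Since $\|x_{i,t}\|_2^2\le4\Delta^2$, we have $\log\det\Lambda\le d\log(1+4NT\Delta^2)$.
\end{proof}

\begin{lemma}[Coverage without mixing]
\label{lem:design}
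Under Assumptions~\ref{ass:model} and~\ref{ass:overlap},
\[
\E\sup_{\pi\in\Pi_Z}\UD(\pi)^2\le CH/T,\qquad \E|\widehat\theta-\theta_0|_*^2\le C/T .
\]
\end{lemma}

\begin{proof}
For a baseline coordinate $l$, let $w_l$ be the number of nodes $i$ for which $x^0_{i,l}(\cdot)$ is not identically zero. For a treatment coordinate, let $w_l=\sum_aq(a)\sum_ix^1_{i,l}(a)$. Coordinates with $w_l=0$ never enter the model, and we omit them. Put $\|u\|_w^2=\sum_lw_lu_l^2$.

Each $x_i^1(a)$ is zero or a standard basis vector. So $\sum_aq(a)\|g(a)\|_2^2$ equals the treatment part of $\|u\|_w^2$. Together with $\|x_i^0\|_2\le2\Delta$, this gives
\begin{equation}
|u|_*^2\le(4\Delta^2+K)\|u\|_w^2 .
\label{eq:star}
\end{equation}
Let $\Gamma_t=\sum_ix_{i,t}x_{i,t}^\top$, and let $\bar\Gamma_t=\E[\Gamma_t\mid Z_{t-1},a_{t-1}]$ for $t\ge2$.

\paragraph{Conditional design.}
Fix $i\in\mathcal B_k$ and $\mathbf y$. Under $a\sim q$, we have $g_i(a)=0$ with probability at least $1-(\Delta+1)/(Kn)\ge1/2$. Hence $f_i^2\le2\E_q(f_i+g_i)^2$, and then $\E_qg_i^2\le6\E_q(f_i+g_i)^2$. It follows that
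\[
\E_q(f_i+g_i)^2\ge(f_i^2+\E_qg_i^2)/8 .
\]
Given $(Z_{t-1},a_{t-1})$, the coordinates of $\mathbf y_{t-1}$ are independent with variances at least $\kappa$. The function $f_i$ is affine in at most $\Delta+1$ of them. Write $u_{0,k}$ for its intercept and $v_i$ for the sum of its squared slopes. Then, conditionally, $\Var f_i\ge\kappa v_i$ and $u_{0,k}^2\le2(\E f_i)^2+2(\Delta+1)v_i$. So $\E f_i^2\ge c(u_{0,k}^2+v_i)$. Summing over $i$ and using the lower overlap bound,
\begin{equation}
u^\top\bar\Gamma_tu\ge c\|u\|_w^2 .
\label{eq:cond}
\end{equation}

\paragraph{Deviation.}
The matrix $E=\sum_{t=2}^T(\bar\Gamma_t-\Gamma_t)$ is a sum of martingale differences. We claim that $\E E_{jl}^2\le CTw_l$. There are three cases.
\begin{itemize}
\item If $l$ is a treatment coordinate, then $0\le(\Gamma_t)_{jl}\le\Delta\sum_ix^1_{i,l}(a_t)\le\Delta^2$. So $\E(\Gamma_t)_{jl}^2\le\Delta^3w_l/\nu$.
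\item If $l$ is a baseline coordinate and $j$ a treatment coordinate, then $(\Gamma_t)_{jl}\le\Delta^2$ and $w_l\ge1$.
\item If both are baseline coordinates, then $(\Gamma_t)_{jl}$ is a sum of at most $w_l$ terms in $[0,\Delta^2]$. Terms for nodes at distance more than two are conditionally independent. So the conditional variance is at most $Cw_l$.
\end{itemize}
Thus $\Xi^2:=T^{-1}\sum_l(\sum_j|E_{jl}|)^2/w_l$ has $\E\Xi^2\le C$, and $|u^\top Eu|\le\sqrt T\,\Xi\|u\|_\infty\|u\|_w$. Combining this with \eqref{eq:cond}, for all $u$ at once,
\begin{equation}
T\|u\|_w^2\le C\bigl(u^\top\Gamma u+\Xi^2\|u\|_\infty^2\bigr).
\label{eq:design}
\end{equation}

\paragraph{The two claims.}
If $\|u\|_\Lambda\le1$, then $u^\top\Gamma u\le1$ and $\|u\|_\infty\le1$. Since $u^\top\Sigma(\pi)u\le H|u|_*^2$, the first claim follows from \eqref{eq:star} and \eqref{eq:design}.

Because $\emis=0$, the score $S$ is a sum of martingale differences, and $\E S_l^2\le\E\Gamma_{ll}\le CTw_l$. So $\langle S,u\rangle\le\sqrt T\,\Xi_1\|u\|_w$, where $\Xi_1^2=T^{-1}\sum_lS_l^2/w_l$ has mean at most $C$. For $u=\widehat\theta-\theta_0$ we have $\|u\|_\infty\le2B$. Then \eqref{eq:basic} and \eqref{eq:design} give $T\|u\|_w^2\le C(1+\Xi^2+\Xi_1^2)$, and \eqref{eq:star} gives the second claim.
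\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Work on the event $\theta_0\in\mathcal C$ of Lemma~\ref{lem:conf}. Fix $\pi\in\Pi_Z$, and let $\pi'$ be its Markov reduction under $\theta_0$. The difference $F_{\theta_0}-W_{\theta_0}$ does not depend on the policy. By \eqref{eq:pess},
\[
W_{\theta_0}(\pi)-W_{\theta_0}(\widehat\pi)
\le F_{\theta_0}(\pi')-\min_{\theta\in\mathcal C}F_\theta(\widehat\pi)
\le F_{\theta_0}(\pi')-\min_{\theta\in\mathcal C}F_\theta(\pi').
\]
For $\theta\in\mathcal C$, the vector $u=\theta-\theta_0$ has $\|u\|_\Lambda\le2\beta$. Lemma~\ref{lem:gain} thus applies to the pair $(\theta_0,\theta)$ with $\mathcal E^2=u^\top\Sigma(\pi)u\le4\beta^2\UD(\pi)^2$. Use its second claim if $H+\Delta\le n$ and its first claim otherwise. This gives
\[
W_{\theta_0}(\pi)-W_{\theta_0}(\widehat\pi)\le CH\min\{1,\sqrt{(H+\Delta)/n}\}\,\beta\,\UD(\pi).
\]

It remains to pass from $W_{\theta_0}$ to $W$. We have $\KL(\mathrm{Ber}(l)\|\mathrm{Ber}(p))\le(l-p)^2/(p(1-p))$. So for any policy in $\Pi_Z$, the divergence between the true law of the deployment history and its law under $\theta_0$ is at most $H\emis^2/\kappa$. Pinsker's inequality gives $|W-W_{\theta_0}|\le CH^{3/2}\emis$ on $\Pi_Z$. Apply this to $\pi$ and to $\widehat\pi$.
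\end{proof}

\subsection{Proof of Theorem~\ref{thm:minimax}(a)}

\begin{proof}
Here $W=W_{\theta_0}$, so some optimal policy lies in $\Pi_M$. Let $z=\sqrt H\,|\widehat\theta-\theta_0|_*$. Lemma~\ref{lem:design} gives $\E(1\wedge z)\le C\min\{1,\sqrt{H/T}\}$.

Suppose $H\le n$. With suprema over $\Pi_M$, the regret is at most $2\sup|G_{\theta_0}|$. It is also at most $2\sup|G_{\widehat\theta}-G_{\theta_0}|+\varepsilon$. Use the first bound when $z>1$ and the second when $z\le1$. Lemma~\ref{lem:fluct} gives
\[
\Reg_H(\widetilde\pi)\le C\varsigma\sqrt{H/n}\,(1\wedge z)+\varepsilon .
\]
Suppose $H>n$. The regret is at most $H$, and the first claim of Lemma~\ref{lem:gain} applies with $\mathcal E\le z$. So $\Reg_H(\widetilde\pi)\le2H(1\wedge z)+\varepsilon$. Take expectations in both cases, and recall that $\varsigma\le H/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:plan}}

\begin{proof}
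We drop $\theta$ from the notation, and paths are untreated unless stated otherwise. By Lemma~\ref{lem:step}(i), $\Var_0L_{[b]}\le\rho:=C/n$. Set
\begin{equation}
\lambda=n^{-\zeta/2},\qquad Q=\lceil64e^{4B}KH^2\lambda^{-2}\rceil,\qquad
m=\min\{j:4H^2\lambda^{j/2}\le\varepsilon\}.
\label{eq:planpar}
\end{equation}
For $n_0$ large enough, $4\rho H\le\lambda$ and $6HQ\le n^6$.

\paragraph{Fixed point.}
Let $V_h$ be the optimal value function, with $V_{H+1}=0$. Define
\[
A_h(\mathbf y,b)=\E_0\bigl[(L_{[b]}(\mathbf y,\mathbf y')-1)(r(\mathbf y')+V_{h+1}(\mathbf y'))\bigr],\qquad
\bar A_h=\max_bA_h(\cdot,b).
\]
Then $|A_h|\le H$, and Bellman's equation reads $V_h=\bar A_h+\E_0[r+V_{h+1}]$. Unrolling it gives
\begin{equation}
A_h(\mathbf y,b)=\E\Bigl[(L_{[b]}(\mathbf y,\mathbf y_h)-1)\Bigl(\sum_{s\ge h}r(\mathbf y_s)+\sum_{s>h}\bar A_s(\mathbf y_{s-1})\Bigr)\Bigm|\mathbf y_{h-1}=\mathbf y\Bigr].
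\label{eq:fixed}
\end{equation}
Along an untreated path from the initial state, define the mean squared error
\[
\mathsf e_j=\sum_{h=1}^H\E\bigl\|\widehat A_h^{\,j}(\mathbf y_{h-1},\cdot)-A_h(\mathbf y_{h-1},\cdot)\bigr\|_\infty^2 .
\]
We show by induction that $\mathsf e_j\le H^3\lambda^j$. The case $j=0$ holds because $\widehat A^{\,0}=0$.

\paragraph{Bias.}
The means of the levels in Algorithm~\ref{alg:plan} telescope. So $\E\widehat A_h^{\,j}$ is the right side of \eqref{eq:fixed} with $\bar A_s$ replaced by $\E\max_b\widehat A_s^{\,j-1}$. Let $\delta_s(\mathbf y)=\E\max_b\widehat A_s^{\,j-1}(\mathbf y,b)-\bar A_s(\mathbf y)$ and
\[
\Phi_h(\mathbf y_h)=\E\Bigl[\sum_{s>h}\delta_s(\mathbf y_{s-1})\Bigm|\mathbf y_h\Bigr].
\]
The bias equals $\operatorname{Cov}(L_{[b]},\Phi_h\mid\mathbf y_{h-1})$. For every $b$, its square is at most $\rho\Var(\Phi_h\mid\mathbf y_{h-1})$. The variables $\Phi_h-\E[\Phi_h\mid\mathbf y_{h-1}]$ are the Doob martingale increments of $\sum_s\delta_s(\mathbf y_{s-1})$. Hence the squared sup-norm biases, summed over $h$ and averaged over the path, total at most
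\[
\rho\Var\Bigl(\sum_s\delta_s(\mathbf y_{s-1})\Bigr)\le\rho H\,\mathsf e_{j-1}.
\]

\paragraph{Variance.}
The sampled terms are independent and $|L_{[b]}-1|\le e^{2B}$. Averaged over $\mathbf y_{h-1}$, the simulated states have the untreated marginals. So the sum over $h$ of $\E Y^2$ is at most $H^3$ at level $0$, and at most $2H^2(\mathsf e_l+\mathsf e_{l-1})$ at level $l\ge1$. Bounding the maximum over $b$ by a sum,
\[
\mathsf e_j\le2\rho H\mathsf e_{j-1}+2Ke^{4B}\Bigl[\frac{H^3}{Q^j}+\sum_{l=1}^{j-1}\frac{2H^2(\mathsf e_l+\mathsf e_{l-1})}{Q^{j-l}}\Bigr].
\]
By the induction hypothesis, the bracket is at most
\[
H^3\lambda^j\,\frac{4H^2}\lambda\sum_{i\ge1}(\lambda Q)^{-i}\le H^3\lambda^j\,\frac{8H^2}{\lambda^2Q}.
\]
Thus $\mathsf e_j\le(\frac12+\frac14)H^3\lambda^j$, which closes the induction.

\paragraph{Welfare.}
Let $\widetilde\pi$ be the simulation policy, and let $\mathrm{err}_h(\mathbf y)$ be the root mean squared sup-norm error of $\widehat A_h^{\,m}(\mathbf y,\cdot)$. Telescoping Bellman's equation shows that the suboptimality of $\widetilde\pi$ is
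\[
\E^{\widetilde\pi}\sum_h\bigl[\bar A_h(\mathbf y_{h-1})-A_h(\mathbf y_{h-1},b_h)\bigr]\le2\,\E^{\widetilde\pi}\sum_h\mathrm{err}_h(\mathbf y_{h-1}).
\]
The density in \eqref{eq:path} has second moment at most $(1+\rho)^H\le4$ under the untreated law. By Cauchy--Schwarz, the right side is at most $4\sqrt{H\mathsf e_m}\le4H^2\lambda^{m/2}\le\varepsilon$.

\paragraph{Cost.}
Drawing one path and computing all the $L_{[b]}$ costs $c_*=O(HN\Delta)$. The cost $c_j$ of a call of depth at most $j$ satisfies $c_0\le c_*$ and $c_j\le\sum_{l<j}Q^{j-l}(c_*+2Hc_l)$. By induction, $c_j\le c_*(6HQ)^j\le c_*n^{6j}$. The minimality of $m$ gives $n^{6(m-1)}\le(4H^2/\varepsilon)^{24/\zeta}$. Since $H\le n$, the stated bound follows.
\end{proof}

\section{Lower Bound Analysis}

The hard network has two branches. One turns about $H$ treatments into a bit $X$ with bias of order $1\wedge\sqrt{H/n}$. The other turns an undetectable change of intercept into a bit $Y$ with bias of order $1\wedge\sqrt{H/T}$. A constant fraction of the network then follows the product $XY$. All constants in this appendix are absolute.

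\subsection{Auxiliary Circuits}

We use spins $2y_i-1\in\{\pm1\}$. A \emph{gate} is a node whose next spin has mean $\tanh(\text{field})$, where the field is affine in the current spins of its parents. Its linear predictor is twice its field.

The circuits in the next lemma are layered. Each field is $J$ times a sum of one or five spins of the previous layer, with repetitions allowed. Such circuits are monotone, and they are odd: negating the inputs negates the law of all the gates. When a circuit runs in time, layer $l$ at time $t$ is the circuit applied, with fresh noise, to the inputs at time $t-l$.

\begin{lemma}[Delay, broadcast and aggregation]
\label{lem:circuits}
There are constants $J$, $c>0$, a power of two $m_0$, and circuits of uniformly bounded degree as follows.
\begin{enumerate}
\item[(a)] For every $L\ge1$, a \emph{delay line} has one input, $L$ layers and $O(L\log(eL))$ gates. Each layer contains a gate, its \emph{tap}, whose conditional mean is the input times a factor at least $1/8$.
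\item[(b)] For every power of two $N'\ge m_0$, a \emph{broadcaster} has one input, depth $O(\log N')$ and at most $2N'$ gates. Its last layer has $N'$ gates. Their average has conditional mean equal to the input times a factor at least $1/8$.
\item[(c)] For every power of two $m$, an \emph{aggregator} has $m$ inputs, random wiring, $O(m)$ gates, a fixed depth $O(\log2m)$ and one output. Let the inputs be independent, let $\epsilon\in[0,1]$, and average over the wiring. If all inputs have mean $\epsilon$, the output has mean at least $c\min\{1,\epsilon\sqrt m\}$. If one input has mean $\epsilon$ and the rest have mean zero, the output has mean at least $c\epsilon/\sqrt m$.
\end{enumerate}
\end{lemma}

\begin{proof}
To follow a layer of width $m$ by one of width $m'\in\{m/2,m,2m\}$, draw five independent uniform injections $[m']\to[m]\times\{1,2\}$. Their first coordinates give each new gate five parents. Each old node has at most ten children.

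Suppose the old layer has average $x$. The five parents of any one gate are independent and uniform. So the new average $x'$ has mean
\[
\phi(x)=\E\tanh\bigl(J(s_1+\dots+s_5)\bigr),
\]
where the $s_j$ are independent spins of mean $x$. The polynomial $\phi$ is odd and nondecreasing on $[-1,1]$. As $J\to\infty$, its coefficients tend to those of $(15x-10x^3+3x^5)/8$. So for all large $J$ we have $\phi(x)\ge1.7x$ on $[0,1/4]$ and $\tanh J\ge1/2$.

Reveal the $5m'$ injection values one at a time, and then the $m'$ new spins. Two choices for one injection value can be coupled by a transposition that affects at most two gates. The martingale increments of $x'$ are thus at most $4/m'$ for the injections and $2/m'$ for the spins. Azuma's inequality gives $\mathbb P(x'\le\phi(x)-t)\le e^{-m't^2/168}$. With $c_1=0.04/168$,
\begin{equation}
x\ge u,\quad 0<u\le1/4\quad\Longrightarrow\quad\mathbb P(x'<1.5u)\le e^{-c_1m'u^2}.
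\label{eq:amp}
\end{equation}

(a), (b). The first layer has $m_0$ gates with field $J$ times the input. For a broadcaster, double the width until it is $N'$. For a delay line, double it until it is at least $m_0\log(eL)$ and then keep it fixed, stopping after $L$ layers. Give the circuit the input $+1$. By Hoeffding's inequality and \eqref{eq:amp}, some layer has average below $1/4$ with probability at most
\[
e^{-m_0/32}+\sum_{j\ge0}e^{-c_1m_02^j/16}+\sup_{L\ge1}L(eL)^{-c_1m_0/16}.
\]
For $m_0$ large this is at most $1/10$. Fix a wiring for which the probability is at most $1/10$. Each layer average then has mean at least $\frac9{40}-\frac1{10}=\frac18$, and so does some gate in that layer. Oddness handles the input $-1$.

(c). If $m<16m_0$, use one gate with field $J$ times a uniformly chosen input. Both claims are then immediate. Otherwise use the widths $m2^{-l}$ down to $m_0$, and let the output be a uniformly chosen gate of the last layer. Averaged over the wiring, the mean output is an odd nondecreasing function $F(x)$ of the input average $x$.

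Put $u_0=\sqrt{m_0/m}\le1/4$ and $u_l=\min\{1/4,1.5^lu_0\}$. At the last layer $u_l=1/4$, because $1.5>\sqrt2$. Moreover,
\[
m2^{-l-1}u_l^2=\min\{m2^{-l-1}/16,\ (m_0/2)(9/8)^l\}.
\]
So for $m_0$ large, the failure probabilities in \eqref{eq:amp} sum to at most $1/10$. Hence $F(x)\ge1/8$ for $x\ge u_0$.

Let $\bar s$ be the average of $m$ independent spins of mean $\epsilon$. For $x>0$ we have $\mathbb P_\epsilon(\bar s=-x)\le e^{-2\epsilon mx}\,\mathbb P_\epsilon(\bar s=x)$. Pairing $x$ with $-x$ gives
\[
\psi(\epsilon):=\E_\epsilon F(\bar s)\ge\tfrac18\,\mathbb P_0(\bar s\ge u_0)\bigl(1-e^{-2\epsilon\sqrt{m_0m}}\bigr).
\]
The probability on the right is positive for each $m\ge16m_0$, and it has a positive limit by the central limit theorem. This proves the first claim.

The mean output is a symmetric multilinear function of the input means, and it vanishes at zero. With only one nonzero mean it therefore equals $\epsilon\psi'(0)/m\ge c\epsilon/\sqrt m$.
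\end{proof}

\subsection{Proof of Theorem~\ref{thm:minimax}(b)}

\begin{proof}
Choose powers of two $m\in(n/2,n]$, $L\in(H/16,H/8]$ and $N'\in(N/32,N/16]$. For $C_0$ large, $N'\ge m_0$, and every aggregator and broadcaster below has depth at most $L-2$.

\paragraph{The network.}
Three \emph{source} bins $\mathcal B_+,\mathcal B_-,\mathcal B_\circ$ have $n$ nodes each and no parents. The bins $\mathcal B_\pm$ have intercept $0$ and $\beta_1=1$. All other treatment coefficients in the network are zero, as are all the $\beta_{2,k}$. Under $\theta_\pm$, the bin $\mathcal B_\circ$ has intercept $\pm\xi$, where
\[
\xi=(n(T+H))^{-1/2}.
\]
This is the only difference between the two models. Let $\pi^\pm$ be the policy that always treats $\mathcal B_\pm$.

\emph{The $X$ branch.} Attach a gate with field $Js$ to each of $m$ spins $s$ in $\mathcal B_+$. Attach a gate with field $-Js$ to each of $m$ spins in $\mathcal B_-$. Feed these $2m$ gates to an aggregator. When $\mathcal B_+$ is treated, with probability $m/n\ge1/2$ one input has mean $\tanh(1/2)\tanh J$. All other inputs have mean zero. By Lemma~\ref{lem:circuits}(c), we can fix the wiring so that the output then has mean at least $c/\sqrt n$.

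Feed this output to a delay line of length $3L$. Feed the taps of layers $2L+1,\dots,3L$ to a second aggregator, and call its output at time $t$ $X_t$. At a given time, different taps depend on disjoint sets of node-period pairs. So under $\pi^+$ and for $t>5L$, the taps that determine $X_t$ are independent, with means at least $c/(8\sqrt n)$. By monotonicity and Lemma~\ref{lem:circuits}(c), we can fix the second wiring so that
\begin{equation}
\E^{\pi^+}X_t\ge c\min\{1,\sqrt{H/n}\}\qquad(t>5L).
\label{eq:X}
\end{equation}

\emph{The $Y$ branch.} Attach a gate with field $Js$ to each of $m$ spins in $\mathcal B_\circ$, and aggregate these gates. Under $\theta_+$ the sources have mean $\tanh(\xi/2)$, so some wiring gives an output of mean at least $c/\sqrt{T+H}$. Feed it to a delay line of length $L$, and aggregate all $L$ taps into $Y_t$. As before, some wiring gives the following. Whenever $Y_t$ does not depend on the initial state,
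\begin{equation}
\E_{\theta_\pm}Y_t=\pm\mu,\qquad\mu\ge c\min\{1,\sqrt{H/T}\}.
\label{eq:Y}
\end{equation}
The two means are exact opposites by oddness.

\emph{The output.} Add gates $g_1$ and $g_2$ with fields $J(X+Y-1)$ and $J(-X-Y-1)$. Add a gate $g_3$ with field $J(g_1+g_2+1)$. Given $(X_t,Y_t)$, the mean of $g_3$ at time $t+2$ depends only on $|X_t+Y_t|$. It therefore equals $\alpha_0+\alpha_1X_tY_t$. Since $\alpha_1\to1$ as $J\to\infty$, we may assume $\alpha_1\ge1/2$. Feed $g_3$ to a broadcaster of width $N'$.

Finally, give every gate outside the last layer of the broadcaster a childless \emph{mirror}, with the same parents and the opposite field. The adoption probabilities of a gate and its mirror sum to one.

\paragraph{Encoding by bins.}
Join each gate to its parents. The degrees are bounded by a constant $\Delta_0$. Color the gates with at most $\Delta_0^2+1$ colors so that gates within distance two differ. Give each source bin a further color. A gate has at most one source neighbor, so all its neighbors have distinct colors.

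Put two gates in the same bin if they have the same color, the same intercept, and the same list of parent colors and weights. Let $\gamma_{k,k'}$ be the weight that the list of bin $k$ assigns to the color of bin $k'$, or zero if it assigns none. Here intercepts and weights are those of the linear predictor in the $\{0,1\}$ variables. This reproduces all the fields, and no gate is influenced by its children. The weights take finitely many values, so the number of bins is bounded. Also $\theta_\pm\in\Theta_{B_0}$ for a constant $B_0$.

So far we have used $O(n+H\log H)+4N'$ nodes. Add isolated nodes until every bin has at least $n$ nodes. Then add bins of at least $n$ isolated nodes, with zero coefficients, until there are $K$ bins and $N$ nodes. This is possible for $K_0$ and $C_0$ large. We also take $K_0\ge2(\Delta_0+1)$, so that random-bin logging satisfies Assumption~\ref{ass:overlap}.

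\paragraph{Welfare.}
Generate each outcome by comparing its adoption probability with an independent uniform variable. Also draw in advance one uniform node from every bin for every period. Expectations below include the training data and the learner's randomness.

Let $D$ be the common depth of the two second aggregators, and put $t^-=t-D-2L-1$. Apart from the initial state and the noise of its own gates, $X_t$ depends only on source spins at times at most $t^-$. If $t^-<0$, the law of $(X_t,Y_t)$ therefore does not depend on the policy. If $t^-\ge0$, then $Y_t$ is a function of the noise in the $Y$ branch and its sources at times after $t^-$. It is then independent of $X_t$ under every policy, and
\[
\E_{\theta_\pm}[X_tY_t]=\pm\mu\,\E_{\theta_\pm}X_t .
\]

Mirror pairs, the bin $\mathcal B_\circ$ and the added isolated nodes contribute amounts that do not depend on the policy. A treatment in $\mathcal B_+$ or $\mathcal B_-$ raises expected source adoption by the same amount, and other treatments do nothing. So both $\pi^+$ and $\pi^-$ maximize the contribution of the sources.

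There remains the last layer of the broadcaster. Let $\mathcal T$ be the set of $t$ with $t^-\ge0$ for which $X_tY_t$ reaches that layer by time $H$. It contains every integer in $(5L,7L]$. The layer contributes a constant plus $\alpha\sum_{t\in\mathcal T}\E[X_tY_t]$, where $\alpha\ge N'/(32N)\ge c$. Put $x_t^\pm=\E^{\pi^\pm}X_t$, which is the same in both models. Comparing $\widehat\pi$ with $\pi^\pm$ under $\theta_\pm$ gives
\begin{equation}
\E_{\theta_+}\Reg_H+\E_{\theta_-}\Reg_H\ge
\alpha\mu\sum_{t\in\mathcal T}\bigl[(x_t^+-x_t^-)-(\E_{\theta_+}X_t-\E_{\theta_-}X_t)\bigr],
\label{eq:two}
\end{equation}
where $X_t$ is now generated by $\widehat\pi$.

\paragraph{Testing.}
Let $\omega$ be the record of the $n(T+H)$ outcomes of $\mathcal B_\circ$ in training and deployment. Its two laws have divergence $n(T+H)\,\xi\tanh(\xi/2)\le1/2$. Their total variation distance is therefore at most $1/2$.

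Everything else is one fixed function of $\omega$ and of independent noise whose law is the same in both models. So $\E[X_t\mid\omega]$ is the same function of $\omega$ under $\theta_+$ and $\theta_-$. In our coupling, $X_t$ is nondecreasing in the spins of $\mathcal B_+$ and nonincreasing in those of $\mathcal B_-$. It thus lies between its values under $\pi^-$ and $\pi^+$, and these values do not depend on $\omega$. Hence $x_t^-\le\E[X_t\mid\omega]\le x_t^+$, and
\[
\E_{\theta_+}X_t-\E_{\theta_-}X_t\le\tfrac12(x_t^+-x_t^-).
\]
Every summand in \eqref{eq:two} is now at least $\frac12(x_t^+-x_t^-)\ge0$. For $t>5L$, the mean of $X_t$ without treatment is zero by oddness, so $x_t^-\le0$. Keeping the $2L$ terms with $5L<t\le7L$ and using \eqref{eq:X} and \eqref{eq:Y},
\[
\E_{\theta_+}\Reg_H+\E_{\theta_-}\Reg_H\ge cH\min\{1,\sqrt{H/n}\}\min\{1,\sqrt{H/T}\}=c\,\mathfrak r(n,T,H).
\]
One of the two regrets is at least half of this.
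\end{proof}

\end{document}
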